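# One divergent orbit of the inertial extragradient method for all inertial factors in [θ, 1], θ > 1/3, and all step sizes in a prescribed range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rehman, Pakkaranang, Hussain and Wairojjana showed that an inertial extragradient method with diminishing step sizes solves strongly pseudomonotone, Lipschitz-type equilibrium problems when the inertial factors are bounded by a constant below $\sqrt5-2$. We ask how far this bound can be raised when the parameters may be chosen adaptively and with full knowledge of the problem. Fix $\theta\in(1/3,1]$, a ceiling $\overline\lambda$, and a positive floor $\{\underline\lambda_n\}$ that may decay arbitrarily fast. We construct one finite-dimensional nonsmooth problem of this class and one pair of starting points such that all choices $\theta_n\in[\theta,1]$ and $\lambda_n\in[\underline\lambda_n,\overline\lambda]$ produce the same iterates, whose norms grow exponentially. We also show that $\theta=1/3$ cannot be allowed and that, for $\theta<1$ and bifunctions Lipschitz on bounded sets, the floor cannot be omitted.

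**Keywords:** Equilibrium problem, strongly pseudomonotone bifunction, inertial extragradient method, adaptive parameters, counterexample.

**2020 MSC:** 47J25, 65K15, 90C33.

## 1. Introduction

Consider a closed convex set $K\neq\emptyset$ in a real Hilbert space $\mathbb E$ and a bifunction $f:\mathbb E\times\mathbb E\to\mathbb R$ that vanishes on the diagonal of $K$. The *equilibrium problem* of Blum and Oettli [5] reads

$$\text{find }x^*\in K\text{ with }f(x^*,y)\ge0\quad\text{for all }y\in K.\tag{EP}$$

For strongly pseudomonotone $f$, Hieu [9] solved (EP) by an extragradient method with diminishing, non-summable step sizes. Rehman et al. [14] added inertia:

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=\arg\min\{\lambda_nf(w_n,y)+\frac12\|w_n-y\|^2:y\in K\},\\ x_{n+1}=\arg\min\{\lambda_nf(y_n,y)+\frac12\|w_n-y\|^2:y\in K\}.\end{cases}\tag{1.1}$$

Their Theorem 3.5 gives strong convergence when $\sup_n\theta_n<\sqrt5-2$.

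Several related methods admit more inertia. The bound $1/3$ for nondecreasing factors goes back to Alvarez and Attouch [2], and Hieu [10] obtained it for a one-step method for (EP). Vinh and Muu [16] choose $\theta_n$ from the iterates, and Shehu et al. [15] choose $\lambda_n$ adaptively. Other authors change the update, by relaxation [11] or by correction terms [13].

The obstructions to inertia that we know of fix the parameters first and then find a bad problem. Examples are the rotations in [6], the heavy-ball cycles in [8], and the lower bound for predetermined schedules in [12]. Such results leave open whether a rule that reacts to the problem can do better.

In this paper we fix the problem first. Given $\theta\in(1/3,1]$ and bounds $0<\underline\lambda_n\le\overline\lambda$, Theorem 4.4 constructs a problem and starting points for which (1.1) follows one exponentially divergent sequence under *every* choice

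$$\theta_n\in[\theta,1],\qquad\lambda_n\in[\underline\lambda_n,\overline\lambda].$$

Within these ranges, line searches, adaptive rules and randomization have no effect on the iterates. Two convergence theorems delimit this result. Arbitrary factors in $[0,1/3]$ give convergence for all diminishing non-summable steps (Theorem 3.4). If $f$ is Lipschitz on bounded sets and there is no floor, steps tailored to $f$ accommodate any inertia bounded away from $1$ (Theorem 3.5).

Section 2 lists the hypotheses. Section 3 proves the two convergence theorems, and Section 4 contains the construction.

## 2. Preliminaries

We write $[a]_+=\max\{a,0\}$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

**Definition 2.1.** The bifunction $f$ is

(i) *strongly pseudomonotone* on $K$ with modulus $\gamma>0$ if, for $x,y\in K$,
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2;$$

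(ii) of *Lipschitz type* on a set with constant $k>0$ if, for all $x,y,z$ in that set,
$$f(x,z)\le f(x,y)+f(y,z)+k\|x-y\|^2+k\|y-z\|^2.$$

**Lemma 2.2** ([4, Proposition 12.26]). *Let $g$ be convex and lower semicontinuous on $K$, and let $\lambda>0$. Then $\lambda g+\frac12\|w-\cdot\|^2$ has a unique minimizer $p$ over $K$, characterized by*
$$\langle w-p,z-p\rangle\le\lambda\big(g(z)-g(p)\big)\quad\text{for all }z\in K.$$

**Assumption 1.** Problem (EP) has a solution $x^*$, and:

- (f1) $f(x,x)=0$ on $K$, and $f$ is strongly pseudomonotone on $K$;
- (f2) $f$ is of Lipschitz type on $\mathbb E$;
- (f3) $f(x,\cdot)$ is convex and subdifferentiable on $K$ for every $x\in\mathbb E$.

These are the hypotheses of [14], with (f2) and (f3) stated so that they cover the points $w_n$, which need not lie in $K$. By (f1), the solution is unique.

## 3. The algorithm and its strong convergence analysis

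**Algorithm 3.1** ([14]). Choose $x_{-1},x_0\in\mathbb E$. For $n\ge0$, choose $\theta_n\in[0,1]$ and $\lambda_n>0$, and compute $w_n,y_n,x_{n+1}$ by (1.1).

We omit the stopping test $y_n=w_n$, which is never met in our example. The step sizes of [14] satisfy

$$\lambda_n\to0,\qquad\sum_n\lambda_n=\infty.\tag{T}$$

Throughout this section Assumption 1 holds, and we translate so that $x^*=0$. Put
$$s_n=x_n-x_{n-1},\qquad v_{n+1}=w_n-x_{n+1}=\theta_ns_n-s_{n+1}.$$

**Lemma 3.2.** *There are $C_0,\lambda_*>0$, depending only on $k$ and $\gamma$, such that $C_0\lambda_*^2\le\frac12$ and, whenever $\lambda_n\le\lambda_*$,*

$$\langle v_{n+1},x_{n+1}\rangle\ge\tfrac\gamma2\lambda_n\|x_{n+1}\|^2-C_0\lambda_n^2\|v_{n+1}\|^2,\tag{3.1}$$

$$\|y_n-x_{n+1}\|\le\|v_{n+1}\|\le2\|w_n\|.\tag{3.2}$$

*Proof.* Drop the indices, and write $x=x_{n+1}$ and $e=y-x$. Apply Lemma 2.2 to the first subproblem with $z=x$ and to the second with $z=y$. Adding the results gives
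$$\|e\|^2\le\lambda\big(f(w,x)-f(w,y)-f(y,x)\big)\le k\lambda\big(2\|v\|^2+3\|e\|^2\big).$$
Hence $\|e\|^2\le4k\lambda\|v\|^2\le\|v\|^2$ if $k\lambda\le1/6$.

Next take $z=(1-\sigma)x$ in the second subproblem, where $\sigma=\min\{1,\gamma/(2k)\}$. By (f2),
$$-\sigma\langle v,x\rangle\le\lambda\big(f(x,z)+k\|e\|^2+k\sigma^2\|x\|^2\big).$$
Convexity and (f1) give $f(x,z)\le\sigma f(x,0)\le-\sigma\gamma\|x\|^2$. This proves (3.1) with $C_0=4k^2/\sigma$. If also $C_0\lambda^2\le\frac12$, then $\langle v,w\rangle=\langle v,x\rangle+\|v\|^2\ge\frac12\|v\|^2$, which completes (3.2). □

The next identity uses weights of the kind employed by Attouch and Cabot [3].

**Lemma 3.3.** *Suppose $\theta_n\le\theta<1$ for all $n$. Put*
$$b_n=\sum_{j\ge n}\theta_n\cdots\theta_j\le\frac{\theta}{1-\theta},\qquad V_n=\|x_n\|^2+2b_n\langle x_n,s_n\rangle+\tfrac12\|s_n\|^2,$$
*and $a_n=\|s_{n+1}-s_n\|$. Then*

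$$V_{n+1}-V_n=-2(1+b_{n+1})\langle v_{n+1},x_{n+1}\rangle-b_na_n^2+\big(b_n-\tfrac12\big)\big(\|s_n\|^2+\|s_{n+1}\|^2\big).\tag{3.3}$$

*Proof.* Since $b_n=\theta_n(1+b_{n+1})$, we have $(1+b_{n+1})v_{n+1}=b_ns_n-(1+b_{n+1})s_{n+1}$. Take the inner product with $2x_{n+1}$, and use $x_{n+1}=x_n+s_{n+1}$ and
$$2\langle s_{n+1},x_{n+1}\rangle=\|x_{n+1}\|^2-\|x_n\|^2+\|s_{n+1}\|^2.\qquad\square$$

**Theorem 3.4.** *If (T) holds and $\theta_n\in[0,1/3]$ for all $n$, then $x_n$, $y_n$ and $w_n$ converge strongly to $x^*$.*

*Proof.* Here $b_n\le\frac12$, so $V_n\asymp\|x_n\|^2+\|s_n\|^2$, and the last two terms of (3.3) sum to at most $-a_n^2/4$. Let $n$ be large. We have

$$(1-\theta_n)s_{n+1}=-v_{n+1}-\theta_n(s_{n+1}-s_n),\qquad(1-\theta_n)s_n=-v_{n+1}-(s_{n+1}-s_n).\tag{3.4}$$

The first identity and (3.1) yield
$$-\tfrac12\|v_{n+1}\|^2\le\langle v_{n+1},x_n+s_{n+1}\rangle\le\|v_{n+1}\|\big(\|x_n\|+\tfrac12a_n\big)-\|v_{n+1}\|^2.$$
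Thus $\|v_{n+1}\|\le2\|x_n\|+a_n$. The second identity then gives $\|s_n\|\le3(\|x_n\|+a_n)$. Together with (3.2), it also gives $a_n\le2(\|x_n\|+\|s_n\|)$. Consequently $V_n\asymp\|x_n\|^2+a_n^2$.

By (3.4), $\|v_{n+1}\|\le\|s_{n+1}\|+a_n$. So (3.1) and (3.3) imply
$$V_{n+1}-V_n\le-\gamma\lambda_n\|x_{n+1}\|^2-\tfrac14a_n^2+C\lambda_n^2(V_{n+1}+a_n^2).$$
Choose $\eta\in(0,1/8]$ so small that $W_n:=V_n-\eta a_n^2\ge V_n/2$. For large $n$,
$$W_{n+1}-W_n\le-\gamma\lambda_n\|x_{n+1}\|^2-\eta a_{n+1}^2+C\lambda_n^2V_{n+1}\le-c\lambda_nW_{n+1}.$$
By (T), $W_n\to0$. Hence $x_n,w_n\to0$, and $y_n\to0$ by (3.2). □

**Theorem 3.5.** *Suppose $f$ is Lipschitz on bounded subsets of $\mathbb E\times\mathbb E$. Let $\theta\in(0,1)$ and $\overline\lambda>0$. There is a nonincreasing sequence $\{\lambda_n\}\subset(0,\overline\lambda]$ satisfying (T), depending on the problem, such that $x_n\to x^*$ for all starting points and all $\theta_n\in[0,\theta]$.*

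*Proof.* We use only steps $\lambda_n\le\min\{\lambda_*,\overline\lambda\}$. By (3.2), the quantity $\max\{\|x_n\|,\|x_{n-1}\|\}$ grows by a factor of at most $9$ per step. By (3.1) and (3.3), there is $C_1=C_1(\theta)$ with
$$V_{n+1}-V_n\le-\gamma\lambda_n\|x_{n+1}\|^2+C_1\big(\|s_n\|^2+\|s_{n+1}\|^2\big).$$
Choose $A$ so large that $(A+C_1+1)\theta\le A-C_1$ and
$$U_n:=V_n+A\|s_n\|^2\asymp\|x_n\|^2+\|s_n\|^2.$$

Suppose $n\ge1$ and $U_n\le\rho$. By (3.2), the points $x_n,y_n,x_{n+1}$ lie in a ball whose radius is determined by $\rho$. Lemma 2.2 with $z=x_n$ therefore gives $\|s_{n+1}\|\le\theta\|s_n\|+\lambda_n\Gamma(\rho)$, where $\Gamma(\rho)$ is a Lipschitz constant of $f$ for arguments in this ball. Hence
$$\|s_{n+1}\|^2\le\theta\|s_n\|^2+\frac{\lambda_n^2\Gamma(\rho)^2}{1-\theta}.$$
It follows that $U_{n+1}-U_n\le-\gamma\lambda_n\|x_{n+1}\|^2-\|s_{n+1}\|^2+C_2\lambda_n^2\Gamma(\rho)^2$, and so

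$$(1+c_2\lambda_n)U_{n+1}\le U_n+C_2\lambda_n^2\Gamma(\rho)^2.\tag{3.5}$$

The constants $c_2,C_2>0$ do not depend on $\rho$ or on the run.

Define the steps on consecutive blocks $[n_j,n_{j+1})$, with $n_1=0$. Put $\rho_j=j\,81^{n_j}$. On block $j$ use a constant step $\lambda\le1/j$, no larger than the previous step, with $C_2\lambda\Gamma(\rho_j)^2\le c_2/j$. Choose the block length $m$ so that $m\lambda\ge1$ and $\rho_j(1+c_2\lambda)^{-m}\le1/j$. Then (T) holds.

For any run, the growth bound gives $U_{n_j}\le\rho_j$ for all large $j$. On such a block, (3.5) shows inductively that $U_n\le\rho_j$ and
$$(1+c_2\lambda)(U_{n+1}-1/j)\le U_n-1/j.$$
Thus $U_{n_{j+1}}\le2/j$, and $U_n\le2/j$ throughout the next block. Hence $U_n\to0$. □

## 4. The example and its divergence analysis

Fix $\theta\in(1/3,1]$. We first find a divergent sequence in which each point is the projection of all the corresponding extrapolated points onto one sublevel set of a convex function. We then design a bifunction whose proximal steps carry out these projections.

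### 4.1. The orbit

**Lemma 4.1.** *There are an integer $L\ge2$ and numbers $\mu>1$, $c_0>0$ with the following property. Define vectors in $\ell^2(\mathbb Z)$ by*
$$u_n(i)=[L-|i-n|]_+,\qquad\zeta_n=\mu^nu_n,\qquad\omega_n(t)=\zeta_{n-1}+t(\zeta_{n-1}-\zeta_{n-2})-\zeta_n.$$
*Then $\rho_m:=\langle u_0,u_m\rangle$ is nonincreasing for $m\ge0$. Moreover, for $t\in[\theta,1]$ and $m>n$,*

$$\langle\omega_n(t),\zeta_m-\zeta_n\rangle\le-c_0\mu^{2n},\qquad\langle\omega_n(t),-\zeta_n\rangle\le-c_0\mu^{2n}.\tag{4.1}$$

*Proof.* Since $\theta>1/3$, we can choose $L$ with $t_0:=L/(3L-3)<\theta$. The vector $u_n-u_{n-1}$ equals $-1$ on $L$ consecutive integers, $+1$ on the next $L$, and $0$ elsewhere. Therefore
$$q_m:=\langle u_1-u_0,u_{m+1}-u_m\rangle=\begin{cases}2L-3m,&0\le m\le L,\\-[2L-m]_+,&m\ge L.\end{cases}$$
Put $p_m=\rho_m-\rho_{m+1}$. Then $p_m-p_{m-1}=q_m$ and $p_{-1}=-p_0$, so $p_0=L$ and $p_1=3L-3$. The sequence $\{p_m\}_{m\ge0}$ first increases and then decreases to $0$. In particular it is nonnegative, so $\rho_m$ is nonincreasing.

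First take $\mu=1$. Then
$$\varphi_t(m):=\langle\omega_0(t),u_m\rangle=tp_{m+1}-p_m=tq_{m+1}-(1-t)p_m.$$
We have $\varphi_{t_0}(0)=0$, and we claim that $\varphi_{t_0}(m)\le0$ for $m\ge1$. This is clear if $q_{m+1}\le0$. Otherwise $q_{m+1}\le q_1$ and $p_m\ge p_0$, which also proves it. At $t=1$ we have $\varphi_1(m)-\varphi_1(0)=q_{m+1}-q_1\le-1$. Linear interpolation in $t$ gives
$$\varphi_t(m)-\varphi_t(0)\le-(\theta-t_0)\qquad(m\ge1,\ \theta\le t\le1).$$

For every $\mu$, we have $\langle\omega_0(t),\zeta_m\rangle=0$ when $m\ge2L$. So only finitely many values of $m$ matter. By continuity, the first inequality of (4.1) holds at $n=0$ for some $\mu>1$, with $c_0=(\theta-t_0)/2$. Taking $m\ge2L$ gives the second. Shifting and scaling give both for all $n$. □

We now chain long pieces of this sequence. For a sequence $\{x_n\}$, write $w_n(t)=x_n+t(x_n-x_{n-1})$.

**Lemma 4.2.** *There exist integers $d,N$, a number $r>1$, a sequence $\{x_n\}_{n\ge-1}\subset\mathbb R^d$, a permutation $\pi$ of the positive integers with $|\pi(n)-n|\le N$, and affine functions $\{\ell_n\}_{n\ge0}$ on $\mathbb R^d$, with the following properties.*

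(i) $\|x_n\|\asymp r^n$.

(ii) *For $n\ge1$, $t\in[\theta,1]$ and $y\in Y_n:=\{0\}\cup\{x_m:m\ge1,\ \pi(m)<\pi(n)\}$,*
$$\langle w_{n-1}(t)-x_n,\,y-x_n\rangle\le-cr^{2n}.$$

(iii) *We have $\ell_n(w_n(t))=t$. The function $\ell_n$ is nonpositive at $0$, at every $x_m$, and at $w_m(t)$ for $m\ne n$ and $t\in[0,1]$. Also $\ell_n\to-\infty$ uniformly on bounded sets.*

*Proof.* **Step 1: a self-similar sequence.** Let $N$ be large. In Steps 1 and 2, the constants in $O(\cdot)$ are independent of $N$. Put $F=\operatorname{span}\{u_0,\dots,u_N\}$ and
$$R=\frac{\mu^N}{N},\qquad e=u_N,\qquad e'=u_N-\frac{u_{N-1}}\mu,\qquad\sigma_n=\frac14-\frac n{8N}.$$
The norm $\|e'\|>0$ does not depend on $N$. In $F^3$ define
$$z_n=\big(\zeta_n/N,\ e+\sigma_ne',\ 0\big)\qquad(0\le n\le N).$$
Extend this to $n\in\mathbb Z$ by $z_{n-N-1}=R^{-1}Jz_n$, where $J(\xi_1,\xi_2,\xi_3)=(\xi_3,\xi_1,\xi_2)$. Call the sets $j(N+1)+\{0,\dots,N\}$ *phases*. Write $m\prec n$ if $m$ belongs to an earlier phase than $n$, or to the same phase with $m>n$.

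Every $y\in\{0\}\cup\{z_m:m<0\}$ has the form

$$y=(0,\hat y,0)+O(1/R),\qquad\text{with }\langle e',\hat y-e\rangle\le0.\tag{4.2}$$

Indeed, we can take $\hat y=0$, $\hat y=e$, or $\hat y=\mu^{-j}u_{N-j}$ with $j\ge1$. We have $\langle e',e\rangle=\rho_0-\rho_1/\mu>0$, and in the last case
$$\langle e',\hat y\rangle=\mu^{-j}(\rho_j-\rho_{j-1}/\mu)\le(1-1/\mu)\rho_0\le\langle e',e\rangle.$$

**Step 2: the inequalities.** Fix $0\le n\le N$ and $t\in[\theta,1]$, and put $v=z_{n-1}+t(z_{n-1}-z_{n-2})-z_n$. Let $n<m\le N$, and let $y$ be as in (4.2).

If $n\ge2$, then $v=\big(\omega_n(t)/N,\ \frac{1-t}{8N}e',\ 0\big)$. Since $\sigma_n$ is positive and decreasing, (4.1) and (4.2) give
$$\langle v,z_m-z_n\rangle\le-\frac{c_0\mu^{2n}}{N^2},\qquad\langle v,y-z_n\rangle\le-\frac{c_0\mu^{2n}}{N^2}+O\Big(\frac{\mu^n}{NR}\Big).$$

If $n\in\{0,1\}$, we use $z_{-1}=(0,e,O(1/R))$ and $z_{-2}=(0,e-e',O(1/R))$. They give $v=(\omega/N,\nu e',O(1/R))$, where
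$$(\omega,\nu)=\begin{cases}\big(-\zeta_0,\ t-\frac14\big),&n=0,\\[2pt]\big((1+t)\zeta_0-\zeta_1,\ \frac t4+\frac1{8N}\big),&n=1.\end{cases}$$
In both cases $\nu\ge1/12$. Also $\langle\omega,\zeta_j\rangle=O(1)$ uniformly in $j\ge0$, because this product vanishes for $j>2L$. Hence
$$\langle v,z_m-z_n\rangle\le-\frac{\|e'\|^2}{96N}+O(N^{-2}),\qquad\langle v,y-z_n\rangle\le-\frac{\|e'\|^2}{96}+O(N^{-2}+R^{-1}).$$

Since $N/R\to0$, we can fix $N$ so that $R>1$ and all four bounds are negative. Put $r=R^{1/(N+1)}$. By self-similarity, $\|z_n\|\asymp r^n$, and the inequality in (ii) holds for $\{z_n\}$ whenever $y=0$ or $y=z_m$ with $m\prec n$. Let $\pi$ reverse the positive integers within each phase. For positive $m,n$, we then have $\pi(m)<\pi(n)$ exactly when $m\prec n$.

**Step 3: five more coordinates.** Let $\mathbf e_0,\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^3$. For $n\ge-1$ put
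$$x_n=\big(z_n,\ \eta\,(n,n^2,\mathbf e_{n\bmod3})\big)\in F^3\times\mathbb R^5=:\mathbb R^d.$$
The new coordinates change the inner products in (ii) by at most $C\eta^2n^4$. So (i) and (ii) hold for small $\eta>0$.

For $x=(z,\eta(\xi',\xi'',\xi_0,\xi_1,\xi_2))$ define
$$\ell_n(x)=-\frac13\Big(\xi''-2n\xi'+n^2+2\sum_{i\not\equiv n\ (\mathrm{mod}\ 3)}\xi_i\Big).$$
Then $\ell_n(0)\le0$, and $\ell_n\to-\infty$ uniformly on bounded sets. Moreover $\ell_n(x_m)=-Q(m-n)/3$, where $Q(j)=j^2$ if $3\mid j$ and $Q(j)=j^2+2$ otherwise. Since $Q(0)=0$ and $Q(-1)=3$, we get $\ell_n(w_n(t))=t$.

For $j\ne0$ we have $Q(j-1)\le(|j|+1)^2+2\le2Q(j)$. The last inequality amounts to $(|j|-1)^2\ge0$ if $3\nmid j$, and to $(|j|-3)(|j|+1)\ge0$ if $3\mid j$. Thus $(1+t)Q(j)\ge tQ(j-1)$ for $t\in[0,1]$, which completes (iii). □

### 4.2. The bifunction

The next lemma turns the ordering in Lemma 4.2(ii) into a convex function, in the manner of Afriat's construction of utility functions [1]. That function may grow too fast for our purposes, so we renormalize it on each annulus.

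**Lemma 4.3.** *There are $\epsilon,\gamma_0>0$, a convex function $H:\mathbb R^d\to\mathbb R$ with $H\ge\epsilon\|\cdot\|^2$, and a locally Lipschitz bifunction $f_0$ with the following properties.*

(a) *For $n\ge1$, $t\in[\theta,1]$, $\|\xi\|\le\epsilon r^n$ and $y\in\mathbb R^d$,*
$$\langle w_{n-1}(t)-x_n+\xi,\,y-x_n\rangle\le[H(y)-H(x_n)]_+.$$

(b) *The bifunction $f_0$ is of Lipschitz type on $\mathbb R^d$, with $f_0(x,x)=0$ and $f_0(0,y)\ge0$. Each $f_0(x,\cdot)$ is convex, and its subgradients at $y$ have norm at most $C(1+\|x\|+\|y\|)$.*

(c) *If $H(y)\le H(x)$, then $f_0(x,y)\le-\gamma_0\|x-y\|^2$.*

*Proof.* Put $h_0=\epsilon\|\cdot\|^2$ and $\pi(0)=0$. For $n\ge1$ put
$$h_n(x)=\max_{t\in[\theta,1]}\langle w_{n-1}(t)-x_n,x-x_n\rangle+\epsilon\big(r^n\|x-x_n\|+\|x-x_n\|^2+r^{2n}\big).$$
Points of $Y_n$ have norm at most $Cr^n$. By Lemma 4.2(ii), we can therefore fix $\epsilon$ so small that

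$$h_n\le-\epsilon r^{2n}\ \text{ on }Y_n,\qquad h_n(x_n)=\epsilon r^{2n}\qquad(n\ge1).\tag{4.3}$$

Each $h_n-\epsilon\|\cdot\|^2$ is convex, and

$$|h_n(x)|\le C(r^{2n}+\|x\|^2),\qquad|h_n(x)-h_n(y)|\le C(r^n+\|x\|+\|y\|)\|x-y\|.\tag{4.4}$$

For a large $\Lambda\ge2$, define
$$H=\sup_{n\ge0}\Lambda^{\pi(n)}h_n.$$
Let $n\ge1$. If $\pi(m)>\pi(n)$, then $h_m(x_n)<0$. If $\pi(m)<\pi(n)$, then $m\le n+2N$, so $h_m(x_n)\le Cr^{2n}$. Thus, for $\Lambda\ge C/\epsilon$, the supremum at $x_n$ is attained at the index $n$. It follows that
$$H(y)-H(x_n)\ge\Lambda^{\pi(n)}\big(h_n(y)-h_n(x_n)\big),$$
which gives (a).

Let $A_0=\{\|x\|\le r\}$ and $A_j=\{r^{j-1}\le\|x\|\le r^{j+1}\}$ for $j\ge1$. We claim that, for some $B$ independent of $j$, the supremum at each $x\in A_j$ is attained with $|n-j|\le B$. Take a large integer $B_1$.

- If $n\ge j+B_1$, then (4.3) and (4.4) give $h_n(x)\le-\epsilon r^{2n}+Cr^{n+j}<0\le h_0(x)$.
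- If $n_0=j-B_1\ge1$, the quadratic term gives $h_{n_0}(x)\ge cr^{2j}$, whereas $h_n(x)\le Cr^{2j}$ for $n\le j$. Since $\pi(n_0)-\pi(n)\ge n_0-n-2N$, the term with index $n_0$ dominates all those with $n<n_0-B_2$, for a suitable constant $B_2$.

The claim follows with $B=B_1+B_2$. In particular, $H$ is finite.

Now put
$$G_j=\Lambda^{-j}\max_{n\ge0,\ |n-j|\le B}\Lambda^{\pi(n)}h_n,\qquad\gamma_0=\epsilon\Lambda^{-B-N}.$$
Then $G_j\le\Lambda^{-j}H$, with equality on $A_j$. The function $G_j-\gamma_0\|\cdot\|^2$ is convex, and $G_j$ satisfies (4.4) with $j$ in place of $n$.

Let $\chi_j(x)$ be the piecewise linear function of $\|x\|$ with nodes $1,r,r^2,\dots$ that equals $1$ at $r^j$, vanishes at the other nodes, and is constant on $[0,1]$. These functions sum to $1$, and at most two are nonzero at any point. Each $\chi_j$ is supported in $A_j$ and is $Cr^{-j}$-Lipschitz. Define
$$f_0(x,y)=\sum_{j\ge0}\chi_j(x)\big(G_j(y)-G_j(x)\big)-\gamma_0\|x-y\|^2.$$

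If $H(y)\le H(x)$ and $\chi_j(x)>0$, then $G_j(y)\le\Lambda^{-j}H(x)=G_j(x)$. This proves (c). Since $G_0(0)=0$ and $G_0\ge h_0$, we have $f_0(0,y)\ge0$. Convexity, local Lipschitz continuity and the subgradient bound follow from the properties of $G_j$, because $r^j\le C(1+\|x\|)$ on $A_j$. Finally,
$$f_0(x,z)-f_0(x,y)-f_0(y,z)\le\sum_j\big(\chi_j(x)-\chi_j(y)\big)\big(G_j(z)-G_j(y)\big)+\gamma_0\big(\|x-y\|^2+\|y-z\|^2\big).$$
At most four terms of the sum are nonzero. For each of them $\|y\|\le r^{j+1}+\|x-y\|$, so the term is at most
$$C\min\{1,r^{-j}\|x-y\|\}\big(r^j+\|x-y\|+\|y-z\|\big)\|y-z\|\le C\big(\|x-y\|^2+\|y-z\|^2\big).$$
This completes (b). □

**Theorem 4.4.** *Let $\theta\in(1/3,1]$, and let $0<\underline\lambda_n\le\overline\lambda<\infty$ for $n\ge0$. There exist a closed convex set $K\subset\mathbb R^d$, a locally Lipschitz bifunction $f$, and a sequence $\{x_n\}_{n\ge-1}\subset K$ with the following properties.*

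(i) *Assumption 1 holds with $x^*=0$. Moreover, for every $x\in\mathbb R^d$, we have $f(x,x)=0$ and $f(x,\cdot)$ is convex on $\mathbb R^d$.*

(ii) *$\|x_n\|\asymp r^n$ for some $r>1$.*

(iii) *For every choice of $\theta_n\in[\theta,1]$ and $\lambda_n\in[\underline\lambda_n,\overline\lambda]$, Algorithm 3.1 started at $x_{-1},x_0$ generates this same sequence, with $y_n=x_{n+1}\ne w_n$.*

*The dimension $d$, the set $K$ and the sequence depend only on $\theta$. The constants $\gamma$ and $k$ depend only on $\theta$ and $\overline\lambda$.*

*Proof.* Take the objects of Lemmas 4.2 and 4.3, so that (ii) holds. The set
$$K=\{x:\ell_n(x)\le0\text{ for all }n\ge0\}$$
contains $0$ and every $x_n$. Since $H(x_n)\to\infty$, there is a continuously differentiable convex function $\psi$ on $[0,\infty)$ with

$$\psi'\ge1,\qquad\psi'\big(H(x_{n+1})\big)\ge1/\underline\lambda_n\quad(n\ge0).\tag{4.5}$$

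Put $\Phi=\psi\circ H$.

**Step 1: two convex functions.** The function $\delta_n(t)=\Phi(w_n(t))-\Phi(x_{n+1})$ is convex. Choose $M_n>0$ so large that $\delta_n(t)+M_n(t-\frac14)$ is negative at $t=0$ and positive on $[\theta,1]$. For $t\ge0$ set
$$\alpha_n(t)=M_n\big[t-\tfrac14\big]_+,\qquad\beta_n(t)=\big[\delta_n(t)+M_n\big(t-\tfrac14\big)\big]_+,$$
and extend both functions by zero to $t<0$. They are nonnegative and convex, and $\beta_n-\alpha_n=\delta_n$ on $[\theta,1]$. Define
$$g_1=\Phi+\sum_{n\ge0}\alpha_n\circ\ell_n,\qquad g_2=\sum_{n\ge0}\beta_n\circ\ell_n.$$
By Lemma 4.2(iii), the sums are locally finite, so $g_1$ and $g_2$ are finite convex functions. The same lemma gives

$$g_1\ge\Phi\ \text{ and }\ g_2\ge0,\ \text{ with equalities on }K,\tag{4.6}$$

$$g_1(w_n(t))-g_2(w_n(t))=\Phi(x_{n+1})\qquad(\theta\le t\le1).\tag{4.7}$$

**Step 2: the problem.** For a small $\tau>0$, put
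$$f(x,y)=\tau f_0(x,y)+\Psi(x,y),\qquad\Psi(x,y)=\max_{i=1,2}\big(g_i(y)-g_i(x)\big).$$
Maxima of this kind are familiar from multicriteria descent [7]. We have $\Psi(x,x)=0$ and $\Psi(x,z)\le\Psi(x,y)+\Psi(y,z)$, and $\Psi(x,\cdot)$ is convex. Hence $f$ is locally Lipschitz, vanishes on the diagonal, and satisfies (f2) and (f3), with the constant $k$ of $\tau f_0$.

For $x,y\in K$, (4.6) gives $\Psi(x,y)=[\Phi(y)-\Phi(x)]_+$. Thus $f(0,y)\ge0$ on $K$. With $\gamma=\tau\gamma_0$, Lemma 4.3(c) yields
$$H(y)\le H(x)\ \Longrightarrow\ f(x,y)\le-\gamma\|x-y\|^2\qquad(x,y\in K).$$
If $x\ne y$ and $f(x,y)\ge0$, this forces $H(y)>H(x)$. Applying the same implication to $(y,x)$ proves strong pseudomonotonicity. This establishes (i).

**Step 3: the iterates.** Fix $n\ge0$, $t\in[\theta,1]$ and $\lambda\in[\underline\lambda_n,\overline\lambda]$. Write $w=w_n(t)$ and $p=x_{n+1}$, and let $u$ be either $w$ or $p$. In both cases $g_1(u)-g_2(u)=\Phi(p)$, by (4.6) and (4.7). Therefore
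$$\Psi(u,y)\ge[\Phi(y)-\Phi(p)]_+-g_2(u)\qquad(y\in\mathbb R^d),$$
with equality at $y=p$. Convexity of $\psi$ and (4.5) now give

$$\lambda\big(\Psi(u,y)-\Psi(u,p)\big)\ge[H(y)-H(p)]_+.\tag{4.8}$$

Let $\xi$ be a subgradient of $f_0(u,\cdot)$ at $p$. By Lemma 4.3(b), $\|\xi\|\le C_3r^{n+1}$, where $C_3$ depends only on $\theta$. Take $\tau=\epsilon/(C_3\overline\lambda)$, so that $\|\lambda\tau\xi\|\le\epsilon r^{n+1}$. By (4.8) and Lemma 4.3(a), for all $y\in\mathbb R^d$,

$$\lambda\big(f(u,y)-f(u,p)\big)\ge\langle\lambda\tau\xi,y-p\rangle+\langle w-p-\lambda\tau\xi,y-p\rangle=\langle w-p,y-p\rangle.\tag{4.9}$$

By Lemma 2.2, the case $u=w$ shows that the first subproblem of (1.1) returns $p$. The case $u=p$ shows that the second one also returns $p$. Finally, $p\ne w$ by Lemma 4.2(ii). Induction on $n$ proves (iii). □

**Note:** Inequality (4.9) holds on all of $\mathbb R^d$, and separately for each subproblem. The orbit is therefore unchanged if the two subproblems use different steps from the stated range. It is also unchanged if the second is solved over a half-space containing $K$, as in subgradient extragradient methods. Since $k$ does not depend on the floor, the theorem covers every self-adaptive rule whose steps stay between $\overline\lambda$ and a positive bound determined by $k$ and the rule's own parameters.

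**Corollary 4.5.** *Fix any positive sequence $\{\lambda_n\}$ satisfying (T) and a constant inertial factor $\theta\in[0,1]$. Algorithm 3.1 converges to $x^*$ for all problems satisfying Assumption 1, in all dimensions and from all starting points, if and only if $\theta\le1/3$.*

*Proof.* Combine Theorem 3.4 with Theorem 4.4, taking $\underline\lambda_n=\lambda_n$ and $\overline\lambda=\sup_n\lambda_n$. □

## 5. Conclusion

The bound $\sqrt5-2$ of [14] can be raised to $1/3$, endpoint included. For inertial factors in $[\theta,1]$ with $\theta>1/3$, no parameter rule whose steps stay between a prescribed positive floor and a ceiling can guarantee convergence. The floor may decay arbitrarily fast, but Theorem 3.5 shows that it cannot be deleted from Theorem 4.4 when $\theta<1$.

The example is nonsmooth, its feasible set is unbounded, and its dimension depends on $\theta$. It makes no claim about variational inequalities with Lipschitz operators, or about methods with relaxation or correction terms.
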